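# THE WORST-CASE RATE OF TRUNCATED MULTIPRECONDITIONED CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multipreconditioned conjugate gradient method (MPCG) has no short recurrence in general, and its truncated version MPCG($m$) keeps only the last $m$ blocks of search directions. We determine the worst-case convergence factor of MPCG($m$), in exact arithmetic and over systems of all sizes. Suppose that a step of multipreconditioned steepest descent always multiplies the energy norm of the error by at most $\gamma<1$. If any number of preconditioners is allowed and dependent directions are discarded, the factor is exactly $\gamma/\sqrt{2-\gamma^2}$ for every finite $m\ge1$. Restarting after every second step gives the same guarantee, whereas the full method has the factor $\gamma/(1+\sqrt{1-\gamma^2})$. The loss of acceleration already occurs, without breakdown, for two fixed positive definite preconditioners that each give condition number at most $\kappa$. There the factor is at least $(\kappa-1)/(\kappa+15)$ for every finite $m$, and we find its limit as $m\to\infty$. The same lower bound holds when a third preconditioner is present and the three sum to the coefficient matrix.

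**Key words.** conjugate gradients, multipreconditioning, truncation, restarting, worst-case convergence

**AMS subject classification.** 65F10

## 1. Introduction.

The conjugate gradient method [7] owes its success to two properties. For a symmetric positive definite (SPD) system $Ax=b$ with preconditioned condition number $\kappa$, its preconditioned form (PCG) needs $O(\sqrt\kappa)$ steps per digit of accuracy, where steepest descent needs $O(\kappa)$. It also stores only one old search direction.

Bridson and Greif [1] extended both methods to several preconditioners, obtaining multipreconditioned steepest descent (MPSD) and MPCG. They proved that MPCG has a short recurrence for two SPD preconditioners whose sum is $A$. For all other cases they proposed MPCG($m$), which conjugates each new block of directions against the last $m$ blocks only. It worked well in many of their tests, and on a three-dimensional Poisson problem MPCG(1) matched the full method. They left its analysis open and conjectured, for a domain decomposition test, that scalability improves steadily with $m$.

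We ask how much of the acceleration survives truncation. One might expect the guaranteed rate to move gradually from that of steepest descent to that of conjugate gradients as $m$ grows. Our main result, Theorem 3.4, is that it does not depend on $m$. Table 1.1 gives the worst case over all sizes and all numbers of preconditioners, when MPSD has contraction factor at most $\gamma=(\kappa-1)/(\kappa+1)$.

TABLE 1.1. *Worst-case convergence. Here $T_s$ is the Chebyshev polynomial. The last column is the number of steps per unit of $\ln(1/\text{tolerance})$ as $\kappa\to\infty$.*

| Method | Factor | Steps |
|---|---|---|
| MPSD | $\gamma$ | $\kappa/2$ |
| MPCG($m$), any $1\le m<\infty$ | $\gamma/\sqrt{2-\gamma^2}$ | $\kappa/4$ |
| MPCG restarted every $s$ steps | $\le T_s(1/\gamma)^{-1/s}$ | $\le\kappa/(2s)$ |
| Full MPCG | $\gamma/(1+\sqrt{1-\gamma^2})$ | $\sqrt\kappa/2$ |

Thus restarting every third step has a better worst-case factor than truncating to any number of blocks. We also show that two preconditioners suffice to destroy the acceleration. PCG with either one needs $O(\sqrt\kappa)$ steps per digit, yet MPCG($m$) with both can need order $\kappa$. For small tolerances this remains so when $m$ is 99 percent of the number of steps that the classical bound allows PCG.

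Multipreconditioning has been developed further for domain decomposition [5, 13] and for GMRES [6], and the storage problem recurs in enlarged conjugate gradient methods [11]. Spillane's analysis [13] controls the contraction in individual steps of an adaptive method. We know of no earlier determination of the worst-case rate of MPCG($m$).

The closest earlier result is due to Knyazev and Lashuk [9]. They show that flexible conjugate gradients [4, 12] can be as slow as steepest descent when an adversary changes the preconditioner at every step. We borrow the idea of choosing directions adversarially. Their adversary also defeats the untruncated method, however. With fixed symmetric preconditioners the untruncated method is fast, so the slowdown found here is caused by truncation. It also differs from the linear convergence exhibited by Crowder and Wolfe [2], which requires an incorrect first direction.

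Two of our tools have precedents. Tridiagonal matrices with prescribed conjugate gradient histories are constructed by Meurant [10]. Deriving rates from orthogonality relations alone, as we do for the upper bounds, is the approach of Drori and Taylor [3].

Section 2 characterizes the contraction factor of MPSD. Section 3 proves the main theorem. Section 4 treats two preconditioners and three-term splittings, and section 5 discusses the scope of the results.

Throughout, arithmetic is exact, $x_0=0$, $e_t=A^{-1}b-x_t$, and $r_t=Ae_t$. The matrices $H_j=M_j^{-1}$, $j=1,\dots,k$, are fixed and symmetric, and $\mathcal H$ is their linear span. "Conjugate" means orthogonal in $\langle u,v\rangle_A=u^TAv$. The *worst-case factor* of a method on a class of problems is
$$\limsup_{t\to\infty}\Big(\sup\frac{\|e_t\|_A}{\|e_0\|_A}\Big)^{1/t},$$
where the supremum is over the class. As with the sharpness of the classical PCG bound, the order of $A$ may grow with $t$.

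## 2. The steepest descent factor.

A step of MPSD minimizes the energy norm of the error over $x_t+\mathcal Hr_t$. Its contraction factor is therefore
$$\gamma(A,\mathcal H)=\sup_{e\ne0}\ \min_{H\in\mathcal H}\frac{\|e-HAe\|_A}{\|e\|_A}.$$
Call $u$ and $v$ *$\mathcal H$-orthogonal* if $u^THv=0$ for all $H\in\mathcal H$.

LEMMA 2.1. *The factor $\gamma(A,\mathcal H)$ is the maximum of*
$$\frac{|u^TA^{-1}v|}{\|u\|_{A^{-1}}\|v\|_{A^{-1}}}$$
*over nonzero $\mathcal H$-orthogonal pairs, and is zero if there are none.*

*Proof.* The distance from $e$ to $\mathcal HAe$ is the maximum of $\langle e,g\rangle_A$ over vectors $g$ conjugate to that subspace with $\|g\|_A\le1$. Put $u=Ae$ and $v=Ag$. The normalized $\mathcal H$-orthogonal pairs form a compact set, so the maximum is attained. ∎

In particular, $\gamma(A,\mathcal H)<1$ exactly when no $r\neq0$ has $r^TH_jr=0$ for all $j$. Individual $H_j$ may be singular or indefinite. If $\mathcal H$ contains an SPD matrix $H$ with $\operatorname{cond}(HA)\le\kappa$, where cond is the ratio of extreme eigenvalues, then the classical steepest descent bound gives
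$$\gamma(A,\mathcal H)\le\frac{\kappa-1}{\kappa+1}.\tag{2.1}$$
For $k=1$, Lemma 2.1 and (2.1) amount to Wielandt's inequality [8].

## 3. Truncated MPCG.

### 3.1. Orthogonality properties.

Let $\mathcal P_t$ be the range of the $t$th block of search directions, with $\mathcal P_t=\{0\}$ for $t\le0$. Let $\Pi_t$ be the $A$-orthogonal projector onto it. For $m\geq1$, MPCG($m$) is the iteration
$$\mathcal P_{t+1}=(I-\Pi_{t+1-m}-\dots-\Pi_t)\,\mathcal Hr_t,\qquad e_{t+1}=e_t-\Pi_{t+1}e_t.\tag{3.1}$$
Full MPCG is the case $m=\infty$. This formulation discards dependent directions, as suggested in [1, section 3.3]. We say there is *no breakdown* if every block has dimension $k$. The space $\mathcal P_{t+1-m}+\dots+\mathcal P_t$ is the *window* at step $t+1$.

LEMMA 3.1. *The following hold for MPCG($m$).*

(a) *$\mathcal P_s$ and $\mathcal P_t$ are conjugate for $0<t-s\le m$.*

(b) *$\langle e_s,e_t\rangle_A=\|e_t\|_A^2$ for $0\le t-s\le m+1$.*

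(c) *$r_s$ and $r_t$ are $\mathcal H$-orthogonal if $t=s+1$ or $s<t\le m+1$.*

*Proof.* By induction the blocks in the window are mutually conjugate. The sum of projectors in (3.1) is then the projector onto the window, which gives (a).

The error $e_s$ is conjugate to $\mathcal P_s$, and by (a) the next $m$ updates preserve this. Hence $e_t$ is conjugate to $\mathcal P_{t-m}+\dots+\mathcal P_t$. This space contains $e_s-e_t$ in case (b), and it contains $\mathcal Hr_s$ in case (c). ∎

Once truncation begins, (c) relates only consecutive residuals, however large $m$ is. Our lower bounds exploit this.

### 3.2. A tridiagonal model.

Index coordinates by $0,\dots,n-1$, and let $\delta_t$ be the $t$th unit vector. Given $\varepsilon_0>\dots>\varepsilon_{n-1}>\varepsilon_n=0$, define
$$E=[\varepsilon_{\max(s,t)}],\qquad h_t=\sum_{l<t}\delta_l,\qquad f_t=\sum_{l\ge t}\varepsilon_l\delta_l,\qquad g_t=E\delta_t=\varepsilon_th_t+f_t .$$
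Empty sums are zero. Since $E=\sum_{s=1}^n(\varepsilon_{s-1}-\varepsilon_s)h_sh_s^T$, the matrix $E$ is SPD and
$$v^TE^{-1}v=\sum_{s=1}^n\frac{(v_{s-1}-v_s)^2}{\varepsilon_{s-1}-\varepsilon_s},\qquad v_n=0.\tag{3.2}$$
Thus $E^{-1}$ is tridiagonal.

Our *model problem* is $A=E^{-1}$, $b=\delta_0$. Here $e_0=g_0$, $\langle v,g_t\rangle_A=v_t$, and $\|g_t\|_A^2=\varepsilon_t$. For $s<t$,
$$\langle h_s,h_t\rangle_A=\langle h_s,f_t\rangle_A=\langle f_s,f_t\rangle_A=0.\tag{3.3}$$
The first two identities follow from (3.2). The third follows from the second and $\langle g_s,f_t\rangle_A=0$.

We have $\delta_t=h_{t+1}-h_t$, and $g_t-g_{t+1}$ is a multiple of $h_{t+1}$. The latter fact gives a rule that we use repeatedly.

> **Step rule.** If $e_t=g_t$, and the search space contains $h_{t+1}$ and consists of vectors that vanish in position $t+1$, then $e_{t+1}=g_{t+1}$ and $r_{t+1}=\delta_{t+1}$.

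Write $\operatorname{avg}$ for the mean over $\omega\in[-\pi,\pi]$. For an even function $\varphi$, let $\operatorname{Toep}(\varphi)$ be the Toeplitz matrix with entries $\operatorname{avg}(\varphi\cos (s-t)\omega)$. Pointwise inequalities between such functions imply the corresponding inequalities $\preceq$ between the matrices. The Poisson kernel satisfies
$$K_\rho(\omega)=\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}\in\Big[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}\Big],\qquad \operatorname{Toep}(K_\rho)=[\rho^{|s-t|}].\tag{3.4}$$
Put $W=\operatorname{diag}(\sqrt{\varepsilon_t})$. If $\varepsilon_t=\rho^{2t}$, then $E=W\operatorname{Toep}(K_\rho)W$.

The first $m+1$ steps of MPCG($m$) are those of the full method, so we also need a history with two phases. For $\sigma,\rho,c\in(0,1)$, let
$$\sqrt{\varepsilon_t}=\begin{cases}\sigma^t,&t\in I_0=\{0,\dots,m+1\},\\ c\,\sigma^{m+1}\rho^{\,t-m-2},&t\in I_1=\{m+2,\dots,n-1\}.\end{cases}\tag{3.5}$$
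Let $\bar E$ be the block diagonal part of $E$ for this partition. The diagonal blocks of $W^{-1}EW^{-1}$ are $\operatorname{Toep}(K_\sigma)$ and $\operatorname{Toep}(K_\rho)$. Its off-diagonal block has entries $c\sigma^{m+1-s}\rho^{t-m-2}$, and so has Frobenius norm at most $c/\sqrt{(1-\sigma^2)(1-\rho^2)}$. By (3.4), any symmetric $C$ supported on the off-diagonal blocks with $|C_{st}|\le\mu E_{st}$ satisfies
$$\|\bar E^{-1/2}C\bar E^{-1/2}\|_2\le \mu\,c\,\Gamma(\sigma,\rho),\tag{3.6}$$
where $\Gamma$ does not depend on $m$, $n$, or $c$.

### 3.3. Upper bounds.

We first establish the guarantees against which the examples will be measured.

LEMMA 3.2. *Let $\gamma(A,\mathcal H)\le\gamma$ with $0<\gamma<1$. Suppose that vectors $e_0,\dots,e_s$ satisfy $\langle e_i,e_j\rangle_A=\|e_j\|_A^2$ for $i\le j$, and that $Ae_i$ and $Ae_j$ are $\mathcal H$-orthogonal whenever $i-j$ is odd. Then $\|e_s\|_A\le\|e_0\|_A/T_s(1/\gamma)$.*

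*Proof.* Assume $e_s\ne0$ and put $\varepsilon_i=\|e_i\|_A^2$. By Lemma 2.1 these numbers decrease strictly, so the Gram matrix of the $e_i$ is the matrix $E$ of section 3.2. Let $J=E^{-1}$, let $D$ be its diagonal, and let $S=\operatorname{diag}((-1)^i)$.

If $u$ is a combination of the even-indexed $e_i$ and $v$ of the odd-indexed ones, Lemma 2.1 gives $2|\langle u,v\rangle_A|\le\gamma(\|u\|_A^2+\|v\|_A^2)$. Hence $(1-\gamma)E\preceq(1+\gamma)SES$. Inverting gives $(1-\gamma)SJS\preceq(1+\gamma)J$. Since $J$ is tridiagonal, $SJS=2D-J$, and so $J\succeq(1-\gamma)D$. Multiplying on both sides by $S$ gives $J\preceq(1+\gamma)D$.

Let $p(\lambda)=T_s((1-\lambda)/\gamma)/T_s(1/\gamma)$ and $z=p(D^{-1}J)E\delta_0$. Then $\|z\|_J\le\sqrt{\varepsilon_0}/T_s(1/\gamma)$. Because $p(0)=1$ and $J$ is tridiagonal, $z-E\delta_0$ vanishes in position $s$. Therefore $\varepsilon_s=\delta_s^Tz\le\sqrt{\varepsilon_s}\,\|z\|_J$. ∎

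PROPOSITION 3.3. *If $\gamma(A,\mathcal H)\le\gamma$ with $0<\gamma<1$, then MPCG($m$) satisfies*
$$\|e_t\|_A\le\frac{\|e_0\|_A}{T_t(1/\gamma)}\quad(t\le m+1),\qquad \|e_{t+2}\|_A\le\frac{\gamma^2}{2-\gamma^2}\|e_t\|_A\quad(t\ge0).$$

*Proof.* By Lemma 3.1, Lemma 3.2 applies to $e_0,\dots,e_t$ when $t\le m+1$. It also applies to any three consecutive errors, and $T_2(1/\gamma)=(2-\gamma^2)/\gamma^2$. ∎

The first inequality gives the upper bounds in Table 1.1 for the full and restarted methods.

### 3.4. The exact worst-case factor.

The second inequality uses only one old block. We now show that the other $m-1$ blocks do not improve the worst-case factor.

THEOREM 3.4. *Let $0<\gamma<1$. Consider all SPD systems, with any number of SPD preconditioners, for which $\gamma(A,\mathcal H)\le\gamma$. On this class the worst-case factor of iteration (3.1) is*
$$\frac{\gamma}{\sqrt{2-\gamma^2}}\quad\text{for every finite } m\ge1,\qquad\quad\frac{\gamma}{1+\sqrt{1-\gamma^2}}\quad\text{for } m=\infty.$$

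*Proof.* The upper bounds follow from Proposition 3.3. For the lower bounds, fix a finite $m$ and positive numbers
$$\sigma<\frac{\gamma}{1+\sqrt{1-\gamma^2}},\qquad\rho<\frac{\gamma}{\sqrt{2-\gamma^2}}.$$
Take the model problem with history (3.5) and any order $n>m+2$.

*The preconditioners.* Define
$$\mathcal F_s=\operatorname{span}\{f_{s+j(m+1)}:j\ge1\}\quad(s\ge1),\qquad\mathcal F_s=\{0\}\quad(s\le0),$$
and put $\mathcal G_t=\mathcal F_{t+1-m}+\dots+\mathcal F_{t+1}$. Every $f_l$ occurring in $\mathcal G_t$ has $l\ge t+2$ and occurs in just one summand. For $t\ge m$ all such $l$ occur, so $\mathcal G_t$ then consists of all vectors supported on positions $l\ge t+2$.

Let $\mathcal H$ be the space of symmetric matrices in which, for each $t$, the part of column $t$ strictly below the diagonal lies in $\mathcal G_t$. This space contains $I$, so it has a basis of SPD matrices. We take these as the $H_j$. The lower triangular parts of the columns can be chosen independently, and therefore
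$$\mathcal H\delta_t=\mathcal B_t+\operatorname{span}\{\delta_t\}+\mathcal G_t\tag{3.7}$$
for some subspace $\mathcal B_t$ of $\mathcal D_t=\operatorname{span}\{h_1,\dots,h_t\}$.

*The iterates.* We claim that for $1\le s\le n-1$,
$$e_s=g_s,\qquad\mathcal P_s=\mathcal B'_s+\operatorname{span}\{h_s\}+\mathcal F_s\quad\text{with }\mathcal B'_s\subseteq\mathcal D_{s-1}.$$
Assume this for $s\le t$, so that $r_t=\delta_t$. The window is the sum of $\mathcal F_{t+1-m}+\dots+\mathcal F_t$ and a subspace of $\mathcal D_t$ containing $h_t$. By (3.3), the spaces $\mathcal D_t$, $\operatorname{span}\{h_{t+1}\}$, and $\mathcal F_{t+1-m},\dots,\mathcal F_{t+1}$ are mutually conjugate.

Conjugation against the window therefore maps $\mathcal B_t$ into $\mathcal D_t$, maps $\delta_t=h_{t+1}-h_t$ to $h_{t+1}$, and maps $\mathcal G_t$ onto $\mathcal F_{t+1}$. By (3.7), $\mathcal P_{t+1}$ has the claimed form, and the step rule gives $e_{t+1}=g_{t+1}$. Thus the error norms are those in (3.5).

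*The steepest descent factor.* Let $u,v$ be $\mathcal H$-orthogonal. Their supports are disjoint because $\mathcal H$ contains every diagonal matrix. We bound the absolute value of their cosine in the inner product defined by $\bar E$, one block at a time.

On $I_0$, the restrictions of $Wu$ and $Wv$ are orthogonal. Wielandt's inequality and (3.4) bound the cosine by $2\sigma/(1+\sigma^2)<\gamma$.

On $I_1$, the space $\mathcal H$ contains $\delta_s\delta_t^T+\delta_t\delta_s^T$ whenever $|s-t|\ge2$. If $u_s\ne0$ and $v_t\ne0$, then $u_t=0$, so $u_sv_t+u_tv_s\ne0$ and hence $|s-t|=1$. Consequently, if both restrictions are nonzero, one is supported on a single index $t$ and the other on $\{t-1,t+1\}$. Their squared cosine is at most
$$\begin{pmatrix}\rho&\rho\end{pmatrix}\begin{pmatrix}1&\rho^2\\ \rho^2&1\end{pmatrix}^{-1}\begin{pmatrix}\rho\\ \rho\end{pmatrix}=\frac{2\rho^2}{1+\rho^2}<\gamma^2.$$

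By the Cauchy–Schwarz inequality, $|u^T\bar Ev|\le\gamma'\|u\|_{\bar E}\|v\|_{\bar E}$, where $\gamma'<\gamma$ depends only on $\sigma$ and $\rho$. Lemma 2.1 and (3.6) now give
$$\gamma(A,\mathcal H)\le\frac{\gamma'+c\Gamma}{1-c\Gamma}\le\gamma$$
for a sufficiently small $c$ that is independent of $m$ and $n$.

Since $n$ is arbitrary, the worst-case factor of MPCG($m$) is at least $\rho$. Since $m$ is arbitrary and the first $m+1$ steps are untruncated, that of full MPCG is at least $\sigma$. Letting $\rho$ and $\sigma$ tend to their upper limits completes the proof. ∎

## 4. Examples with two and three preconditioners.

The family just constructed is large, and its blocks contain dependent directions. Neither feature is needed to lose the acceleration. Fix $\kappa>1$ and put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $F(m,\kappa)$ be the worst-case factor of MPCG($m$) over problems with two SPD preconditioners satisfying $\operatorname{cond}(H_jA)\le\kappa$. On this class full MPCG, and PCG with either preconditioner, satisfy $\|e_t\|_A\le2q^t\|e_0\|_A$.

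In sections 4.1–4.3, $N$ is an arbitrary number of steps and $n=N+m+2$.

### 4.1. An explicit example.

For an integer $w\ge1$, put
$$\varphi_w=K_\rho+2\sum_{j=1}^w\rho^j(1-\cos j\omega).$$
Its $j$th Fourier coefficient is zero for $1\le j\le w$ and is $\rho^j$ for $j>w$. By (3.4),
$$1\le\varphi_w/K_\rho<1+\frac{8w\rho}{1-\rho}.\tag{4.1}$$

PROPOSITION 4.1. *Take the model problem with $\varepsilon_t=\rho^{2t}$ and $\rho=(\kappa-1)/(\kappa+8m+7)$. Let $H_1=W\operatorname{Toep}(\varphi_{m+1})W$ and $H_2=H_1+\tau I$, with $\tau>0$ small. Then $\operatorname{cond}(H_jA)<\kappa$, and MPCG($m$) runs for $N$ steps without breakdown, with $\|e_t\|_A=\rho^t$.*

*Proof.* The condition numbers follow from (4.1). Column $t$ of $H_1$ is a multiple of $\delta_t$ plus
$$y_t=\varepsilon_th_{t-m-1}+f_{t+m+2},$$
so $\mathcal H\delta_t=\operatorname{span}\{h_{t+1}-h_t,\ y_t\}$. By (3.3), the planes $\operatorname{span}\{h_{t+1},y_t\}$ are conjugate for distinct indices differing by at most $m$. Induction and the step rule give $\mathcal P_{t+1}=\operatorname{span}\{h_{t+1},y_t\}$ and $e_{t+1}=g_{t+1}$. ∎

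This example also limits other ways of using the recent past. Suppose a method minimizes the energy norm of the error over $x_t+\mathcal S_t$. Assume that $\mathcal S_t$ contains $\mathcal Hr_t$ and the last step, and lies in the span of $\mathcal Hr_{t-m},\dots,\mathcal Hr_t$ and all earlier steps. The step rule applies again and gives the same iterates. For fixed $m$ and $\kappa\to\infty$, such a method therefore cannot improve on the rate guaranteed by restarting every $m+1$ steps by more than a factor of four.

### 4.2. A fixed preconditioner that imitates a variable one.

To remove the dependence on $m$, we need more control over the second direction. Consider (3.1) with $\mathcal Hr_t$ replaced by $\operatorname{span}\{Hr_t,y_t\}$, where $H$ is symmetric and $y_0,\dots,y_{N-1}$ are given vectors. We call this a *driven run*.

LEMMA 4.2. *Suppose that a driven run has no breakdown, that $r_0,\dots,r_{N-1}$ are linearly independent, and that $y_t^Tr_s=0$ for $s<t$. Then there are symmetric matrices $Y$ for which MPCG($m$) with $\mathcal H=\operatorname{span}\{H,Y\}$ has no breakdown in $N$ steps and has errors arbitrarily close to those of the driven run.*

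*Proof.* For $\eta>0$ we construct a second driven run, marked by tildes, together with numbers $a_t>0$. Suppose $\tilde r_0,\dots,\tilde r_t$ are known. Let $\hat y_t$ be the Euclidean projection of $y_t$ onto $\{\tilde r_0,\dots,\tilde r_{t-1}\}^\perp$, and let $v_t$ solve
$$\tilde r_s^Tv_t=a_s\tilde y_s^T\tilde r_t\qquad(s<t).$$
Put $a_t=(1+\|v_t\|_2)/\eta$ and $\tilde y_t=\hat y_t+v_t/a_t$.

A step without breakdown depends continuously on its data. By induction, as $\eta\to0$, the $\tilde r_t$ tend to $r_t$ and remain independent, $\tilde y_t\to y_t$, and no breakdown occurs. In particular, the construction is well defined for small $\eta$.

Let $R$ and $V$ have columns $\tilde r_t$ and $a_t\tilde y_t$ for $t<N$. By construction $R^TV$ is symmetric. With $R^+=(R^TR)^{-1}R^T$, the matrix
$$Y=VR^++(VR^+)^T-(R^+)^TR^TVR^+$$
is symmetric and satisfies $YR=V$. Thus $Y\tilde r_t=a_t\tilde y_t$, and the second run is a run of MPCG($m$). ∎

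### 4.3. A lower bound on the factor that is independent of $m$.

LEMMA 4.3. *Let $0<\sigma<q$ and $0<\rho<1$. Let $\lambda$ be a cosine polynomial of degree at most $d$, where $d\ge2$, such that*
$$1\le\lambda<\kappa,\qquad\operatorname{avg}(\lambda K_\rho\cos\omega)=0.$$
*There is $c'>0$ such that, for every $m\ge d$ and every $N$, some problem with two SPD preconditioners has $\operatorname{cond}(H_jA)<\kappa$, no breakdown in $N$ steps of MPCG($m$), and*
$$\|e_t\|_A\ge c'\sigma^m\rho^t\|e_0\|_A\qquad(t\le N).\tag{4.2}$$

*Proof.* Write $\lambda=\sum_{|l|\le d}\lambda_le^{il\omega}$ and $\mu=\sum_l\lambda_l\rho^{-l}$. The first Fourier coefficient of $\lambda K_\rho$ is zero, and the $j$th is $\mu\rho^j$ for $j\ge d$.

Take the model problem with history (3.5), and define a symmetric $H$ by blocks:

- On $I_0\times I_0$, let $H=\frac{1+\sigma}{1-\sigma}\operatorname{diag}(\varepsilon_t)$.
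- On $I_1\times I_1$, let $H=W\operatorname{Toep}(\lambda K_\rho)W$, with $W$ restricted to $I_1$.
- For $s\in I_0$ and $t\in I_1$, let $H_{st}=\mu\varepsilon_t$, except that $H_{m+1,m+2}=0$.

By (3.4), the block diagonal part of $H$ lies between $\bar E$ and $\kappa'\bar E$, where
$$\kappa'=\max\Big\{\max\lambda,\ \Big(\frac{1+\sigma}{1-\sigma}\Big)^2\Big\}<\kappa.$$
By (3.6), $H$ is SPD and $\operatorname{cond}(HA)<\kappa$ for a sufficiently small $c$ that is independent of $m$ and $N$.

Put $\mathcal Q_s=\operatorname{span}\{h_s,f_{s+m+1}\}$ for $s\ge1$, and $\mathcal Q_s=\{0\}$ otherwise. By (3.3), $\mathcal Q_s$ and $\mathcal Q_t$ are conjugate for $0<t-s\le m$. A vector $v$ belongs to $\mathcal Q_{t+1-m}+\dots+\mathcal Q_{t+1}$ exactly when

1. $v_l$ is constant for $l\le t-m$;
2. $v_l=0$ for $t<l\le\max(t,m)+1$;
3. $v_l/\varepsilon_l$ is constant for $l\ge t+m+2$.

Its coefficient on $h_{t+1}$ is then $v_t$.

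Column $t$ of $H$ has all three properties. In the first, the constant is $0$ for $t\in I_0$ and $\mu\varepsilon_t$ for $t\in I_1$; this uses $m\ge d\ge2$. The second holds because the leading block is diagonal and the first off-diagonal of $H$ vanishes. In the third, the constant is $\mu$. Also $H_{tt}>0$.

Now drive the iteration with $y_t=f_{t+m+2}$. Suppose that $r_t=\delta_t$ and $\mathcal P_s=\mathcal Q_s$ for $s\le t$. Conjugation against the window leaves $y_t$ unchanged. It maps $H\delta_t$ to a vector of $\mathcal Q_{t+1}$ with nonzero coefficient on $h_{t+1}$. Hence $\mathcal P_{t+1}=\mathcal Q_{t+1}$, and the step rule gives $e_{t+1}=g_{t+1}$.

This run satisfies the hypotheses of Lemma 4.2. Choose $Y$ so that the error norms are at least half those in (3.5), and take $H_1=H$ and $H_2=H+\tau Y$ with $\tau>0$ small. Then (4.2) holds with $c'=c\sigma/2$. ∎

The driven run shows how truncation fails. At each step $t+1\ge m+2$, the block that has just left the window contains $f_{t+1}$. Together with the new direction $h_{t+1}$, that vector would give the exact solution. The second preconditioner supplies it $m+1$ steps before it is needed.

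THEOREM 4.4. *Let $\kappa>1$, $0<\sigma<q$, and $\rho=(\kappa-1)/(\kappa+15)$. There is $c'>0$, depending only on $\kappa$ and $\sigma$, with the following property. For all $m,N\ge1$, some SPD system with two SPD preconditioners has $\operatorname{cond}(H_jA)<\kappa$, and MPCG($m$) runs on it for $N$ steps without breakdown and satisfies (4.2). In particular,*
$$F(m,\kappa)\ge\frac{\kappa-1}{\kappa+15}\qquad\text{for every finite }m\ge1.$$

*Proof.* For $m=1$ use Proposition 4.1. For $m\ge2$ use Lemma 4.3 with $\lambda=\varphi_1/K_\rho$. This is a cosine polynomial of degree two, the first Fourier coefficient of $\varphi_1$ vanishes, and (4.1) gives $1\le\lambda<\kappa$. ∎

The theorem gives a sharp threshold for the storage needed to retain the conjugate gradient rate.

COROLLARY 4.5. *Fix $\kappa>1$ and $0<\theta<1$, and consider reducing the energy norm of the error by the factor $\exp(-L)$ on the class defining $F(m,\kappa)$. If $m+1\ge(L+\ln2)/\ln(1/q)$, then MPCG($m$) succeeds before any block is discarded. If $1\le m\le\theta L/\ln(1/q)$, then in the worst case it needs at least*
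$$(1-\theta-o(1))\,\frac{\kappa-1}{16}\,L$$
*steps as $L\to\infty$.*

*Proof.* The first claim follows from (2.1) and Proposition 3.3. For the second, (4.2) shows that success at step $t$ requires
$$t\ln(1/\rho)\ge L-m\ln(1/\sigma)-\ln(1/c').$$
Use $\ln(1/\rho)\le16/(\kappa-1)$, let $L\to\infty$, and then let $\sigma\to q$. ∎

### 4.4. The limit of long memory.

THEOREM 4.6. *For every $\kappa>1$, the limit of $F(m,\kappa)$ as $m\to\infty$ is the unique root $\rho_*\in(0,1)$ of*
$$\frac2\pi\Big(1+\frac1{\rho^2}\Big)\arctan\rho=\frac{\kappa+1}{\kappa-1}.\tag{4.3}$$
*As $\kappa\to\infty$, we have $1-\rho_*\sim2\pi/((\pi-2)\kappa)$.*

For large $\kappa$, the limiting rate is thus only $\pi/(\pi-2)\approx2.75$ times that of steepest descent.

*Proof.* The left side of (4.3) has derivative $2(\rho-2\arctan\rho)/(\pi\rho^3)<0$ and decreases from $\infty$ to $1$. Its derivative at $1$ is $-(\pi-2)/\pi$. This gives uniqueness and the asymptotic formula.

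Let $\chi(\omega)=\min(\cos\omega,\kappa\cos\omega)$. The Fourier series of $|\cos\omega|$ gives
$$\operatorname{avg}(K_\rho|\cos\omega|)=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j-1}\rho^{2j}}{4j^2-1}=\frac2\pi\Big(\rho+\frac1\rho\Big)\arctan\rho.$$
Since $2\chi=(\kappa+1)\cos\omega-(\kappa-1)|\cos\omega|$, the sign of $\operatorname{avg}(\chi K_\rho)$ is that of $\rho-\rho_*$.

*Lower bound.* Let $0<\rho<\rho_*$. Consider the step function equal to $1$ where $\cos\omega\ge0$ and to $\kappa'$ elsewhere. For $\kappa'<\kappa$ close to $\kappa$, its product with $K_\rho\cos\omega$ has negative mean. The same is true of a Fejér mean of high degree, which is a cosine polynomial with values in $[1,\kappa']$. The constant function $1$ gives the positive mean $\rho$. A convex combination of the two therefore satisfies the hypotheses of Lemma 4.3, and $F(m,\kappa)\ge\rho$ for all large $m$.

*Upper bound.* Let $\rho_*<\rho<1$. By uniform approximation, choose $p=\sum_{j=0}^dp_j\cos j\omega$ with $p\le\chi$ and $\operatorname{avg}(pK_\rho)>0$. Consider any run with $m\ge d$, and scale $H_1$ so that $A^{-1}\preceq H_1\preceq\kappa A^{-1}$. For $N\ge d$ put
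$$v(\omega)=\sum_{t=0}^N\rho^{-t}e^{it\omega}r_t,\qquad\phi=v^*A^{-1}v,\qquad\psi=v^*H_1v.$$
Then $0\le\phi\le\psi\le\kappa\phi$, so $p\phi\le\chi\phi\le\psi\cos\omega$. By Lemma 3.1(c) the last function has mean zero. Hence $\operatorname{avg}(p\phi)\le0$.

Let $S_l=\sum_{t=0}^l\rho^{-2t}\|e_t\|_A^2$, with $S_{-1}=0$. Lemma 3.1(b) gives $\operatorname{avg}(\phi\cos j\omega)=\rho^j(S_N-S_{j-1})$ for $0\le j\le d$. Therefore
$$S_N\operatorname{avg}(pK_\rho)\le\sum_{j=1}^dp_j\rho^jS_{j-1}.$$
The error norms do not increase, so the right side is at most $\|e_0\|_A^2$ times a constant depending only on $p$ and $\rho$. Thus $\|e_N\|_A\le C\rho^N\|e_0\|_A$ uniformly over the class, and $F(m,\kappa)\le\rho$. ∎

### 4.5. Three-term splittings.

When $A=M_1+M_2$ with SPD parts, truncation loses nothing [1, Theorem 3.3]. The three-dimensional experiment in [1] might suggest an approximate version for three parts. No such version holds in general.

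PROPOSITION 4.7. *The examples of Theorem 4.4 can be chosen with three SPD preconditioners satisfying $M_1+M_2+M_3=A$. The bound on the condition number then applies to $M_1$ and $M_2$.*

*Proof.* Take an example from Theorem 4.4, scaled so that the spectra of $X_j=M_j^{-1}A$ lie in $[1,\kappa']$ with $\kappa'<\kappa$. Let $G$ be diagonal with $N+1$ distinct entries in $[1,2]$, and let $w_0$ be the vector of ones. For $a\in(\kappa'/\kappa,1)$ and small $\eta>0$, put
$$\hat A=A\oplus\eta I,\qquad\hat M_j=\tfrac a2M_j\oplus\tfrac\eta2(I-\eta^2G^{-1})\quad(j=1,2),\qquad\hat M_3=\hat A-\hat M_1-\hat M_2.$$
All these matrices are SPD, and $\operatorname{cond}(\hat M_j^{-1}\hat A)<\kappa$ for $j=1,2$. Take the initial error $(e_0,w_0)$. Up to scalar factors, the preconditioned residuals at an error $(e,w)$ are
$$\big(X_je,\ a(I-\eta^2G^{-1})^{-1}w\big)\quad(j=1,2),\qquad(\eta^2X_3e,\ Gw),$$
where $X_3=(A-\frac a2(M_1+M_2))^{-1}A$.

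Carry out (3.1) by Gram–Schmidt, one column at a time. Write the first two columns of each block as $(v,w)$ and the third as $(\eta v,w)$. Every inner product involving a third column has a factor $\eta$, so this form is preserved. After that factor is cancelled, the denominators are $\|v\|_A^2+\eta\|w\|_2^2$ for the first two columns and $\eta\|v\|_A^2+\|w\|_2^2$ for the third.

Set $\eta=0$ in these recurrences. The first components of the errors and of the first two columns follow the original run, so the denominators of the first kind are nonzero. Those of the second kind are rational functions of $a$. At $a=0$ the two components decouple, and the third columns are the directions of PCG for the matrix $I$ with inverse preconditioner $G$. These are nonzero for $N$ steps. Hence all denominators are nonzero for all but finitely many $a$. Fix such an $a$ in the permitted interval. By continuity, (4.2) holds for small $\eta$ with $c'$ halved. ∎

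The success of that experiment may instead be due to symmetry.

PROPOSITION 4.8. *Suppose a group of permutation matrices $Q$ satisfies $QAQ^T=A$ and $Qb=b$, and permutes $H_1,\dots,H_k$ transitively under $H\mapsto QHQ^T$. If $\bar H=\frac1k\sum_jH_j$ is SPD, then for every $1\le m\le\infty$ the iterates of MPCG($m$) are those of PCG with $\bar H$.*

*Proof.* Let $\Sigma$ be the average of the matrices $Q$. By induction, each $r_t$ is fixed by the group and each $\mathcal P_t$ is invariant, so $\Pi_t$ commutes with $\Sigma$. On fixed vectors, $\Pi_t$ acts as the projector onto $\Sigma\mathcal P_t$. Moreover, $\Sigma H_jr_t=\bar Hr_t$ for all $j$. Applying $\Sigma$ to (3.1) gives the same iteration with the single matrix $\bar H$, which is PCG. ∎

This covers the Poisson problem on a cube with its three directional preconditioners, provided $b$ is symmetric in the coordinates. In [1] only the distribution of $b$ has that symmetry, so the proposition suggests an explanation of the experiment without proving one.

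## 5. Conclusions.

Full MPCG accelerates MPSD by the same square-root law that relates conjugate gradients to steepest descent. In the worst case, truncation reduces this gain to a factor of about two for ill-conditioned problems, whatever the number of blocks retained. With two SPD preconditioners the gain is still bounded by an absolute constant. When storage is limited and a guarantee is wanted, restarting makes better use of the stored blocks.

These are worst-case statements. The order of our examples grows with the number of steps, and the second preconditioner in Lemma 4.3 comes from a limiting argument involving widely different scales. The examples do not contradict the good behavior observed in [1], and they do not decide the conjecture made there for Poisson's equation with subdomain solves. They show that a proof of such behavior must use more than spectral bounds, or the fact that three preconditioners sum to $A$.

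We have not determined $F(m,\kappa)$ exactly for finite $m$. It would also be useful to know whether the slowdown can occur when the matrices $H_jA$ commute, as they do in the alternating direction examples, and how rounding errors affect it.
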